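\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\boldsymbol{\mathcal K}}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ii}{\mathrm i}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\bA}{{\boldsymbol A}}
\newcommand{\bV}{{\boldsymbol V}}
\newcommand{\bT}{\boldsymbol T}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\be}{\boldsymbol e}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
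\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily The Exact Range of Operatorwise Relaxations\\
in the Method of Partial Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The relaxation parameter of the method of partial inverses, and of its
primal-dual version for composite monotone inclusions, is confined to
$\left]0,2\right[$. We give each operator its own positive constant
parameter and determine how large these parameters can be. The method
converges weakly, with square-summable residuals, on every solvable problem
if and only if the compressions of the relaxation operator to the underlying
subspace and to its orthogonal complement have norm less than $2$. In finite
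dimensions, this condition characterizes convergence itself. For suitable
subspaces it admits parameters arbitrarily close to $4$, although the
operators are merely maximally monotone. An example shows that the
convergent iteration need not be nonexpansive in any norm. For two lines in
the plane meeting at an acute angle, we obtain a sharp lower bound on the
convergence factor, which is approached only as the parameters tend to
$2\pm\sqrt2$.
\end{abstract}

\section{Introduction}

Let $\bV$ be a closed vector subspace of a real Hilbert space $\KK$ and let
$\bA\colon\KK\to2^{\KK}$ be maximally monotone. The method of partial
inverses, due to Spingarn \cite{Spin83}, solves the problem
\begin{equation}
\label{e:spin}
\text{find}\;\;\bx\in\bV\;\;\text{and}\;\;\bu\in\bV^\bot\;\;
\text{such that}\;\;\bu\in\bA\bx
\end{equation}
by means of the resolvent of $\bA$ and the projector onto $\bV$. Since it is
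a proximal point algorithm, its steps can be relaxed by a factor in
$\left]0,2\right[$ \cite{Ecks92}. Alghamdi, Alotaibi, Combettes, and Shahzad
\cite{Algh14} took for $\bA$ a product of two operators and for $\bV$ the
graph of a linear operator. They obtained in this way a relaxed,
error-tolerant splitting algorithm for the following problem.

\begin{problem}
\label{prob:1}
The data are real Hilbert spaces $\HH$ and $\GG$, maximally monotone
operators $A$ on $\HH$ and $B$ on $\GG$, and a nonzero bounded linear
operator $L\colon\HH\to\GG$. The task is to
\begin{equation}
\label{e:primal}
\text{find}\;\;x\in\HH\;\;\text{such that}\;\;0\in Ax+L^*BLx
\end{equation}
and, at the same time, to
\begin{equation}
\label{e:dual}
\text{find}\;\;v\in\GG\;\;\text{such that}\;\;
0\in-LA^{-1}(-L^*v)+B^{-1}v.
\end{equation}
\end{problem}

The benefit of relaxation is one of the reasons given in
\cite[Remark~2.6]{Algh14} for building on the proximal point algorithm. We
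ask how far relaxation can be pushed. With a single constant parameter the
bound $2$ cannot be improved. However, in all the applications of
\cite{Algh14}, $\bA$ is a product $A_1\times\cdots\times A_m$ whose factors
are processed in parallel. Each factor $A_i$ can therefore be given its own
constant parameter $\lambda_i>0$. Our main result is that the admissible
parameters are governed by the number
\begin{equation}
\label{e:nu}
\nu=\sup\bigg\{\sum_{i=1}^m\lambda_i\|x_i\|^2\;\bigg|\;
\bx=(x_i)_{1\leq i\leq m}\in\bV\cup\bV^\bot,\;\|\bx\|=1\bigg\}.
\end{equation}
If $\nu<2$, the method converges weakly on every solvable problem, it
tolerates summable errors, and its residuals are square summable. If
$\nu\geq2$, square summability fails on one of two elementary problems, and
so does convergence when $\nu>2$ or $\KK$ is finite-dimensional. Thus the
bound $2$ applies only to certain averages of the parameters. In
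Problem~\ref{prob:1} with $L=\Id$, for instance, the condition on the
parameters $\lambda$ and $\mu$ of $A$ and $B$ is $\lambda+\mu<4$.

Relaxations beyond $2$ are known to be possible under additional hypotheses,
such as strong convexity and smoothness \cite{Gise17}. Distinct parameters
for the updates in $\bV$ and in $\bV^\bot$ are used in \cite{Even25}; for
merely monotone operators, both stay below $2$. For sums of two general
maximally monotone operators, the only convergent frugal splitting without
lifting is the Douglas--Rachford algorithm relaxed in $\left]0,2\right[$
\cite{Ryu20}, and the general convergence conditions of \cite{Mori22} for
lifted schemes rest on Fej\'er monotonicity. Closest in spirit to our work
are \cite{Nils25,Sant26}. They find the exact parameter region of a
Douglas--Rachford iteration which is not averaged, provided that one of the
operators is a subdifferential. We make no such assumption. Our proof uses
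the multiplier technique of Zames and Falb \cite{Zame68} (see \cite{Will68}
for discrete time and \cite{Less16} for its use in optimization). The new
ingredient is an explicit family of multipliers, one for each operator,
which covers the whole region $\nu<2$.

Section~\ref{sec:2} contains the convergence theorem and its converse. In
Section~\ref{sec:3}, the criterion is worked out for composite inclusions.
Section~\ref{sec:4} provides lower bounds on the speed of the method and
shows that it is in general no longer a proximal point algorithm. We close
with a few comments in Section~\ref{sec:5}.

\medskip\noindent
{\bfseries Notation.}
We write $\scal{\cdot}{\cdot}$ for scalar products, $\weakly$ for weak
convergence, and $\Fix T$ for the fixed point set of $T$. The projector onto
$\bV$ is $P_\bV$, and $R_\bV=2P_\bV-\Id$. If $A$ is maximally monotone, then
$J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$. The normal cone operator of a closed
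convex set $C$ is $N_C$. For self-adjoint operators, $X\preccurlyeq Y$ means
that $Y-X$ is positive. Our general reference is \cite{Livre}.

\section{A method of partial inverses with several relaxation parameters}
\label{sec:2}

In this section, $\KK=\HH_1\oplus\cdots\oplus\HH_m$ is a direct sum of
nonzero real Hilbert spaces and $\bV$ is a closed vector subspace of $\KK$.
We fix $\lambda_1,\ldots,\lambda_m$ in $\left]0,+\infty\right[$, define
$\nu$ by \eqref{e:nu}, and set
\begin{equation}
\Lambda\colon\bx\mapsto(\lambda_ix_i)_{1\leq i\leq m},\qquad
\lambda_0=\min_{1\leq i\leq m}\lambda_i,\qquad
\rho_i=1-\frac{\lambda_i}{2}\quad(0\leq i\leq m).
\end{equation}
The symbol $\bA$ always stands for an operator
$\bx\mapsto A_1x_1\times\cdots\times A_mx_m$, where $A_i$ is maximally
monotone on $\HH_i$. Thus $R_\bA\bx=(R_{A_i}x_i)_{1\leq i\leq m}$. We begin
with three classical facts, due respectively to Minty, Browder, and Opial.

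\begin{lemma}[\cite{Livre}]
\label{l:facts}
Let $\HH$ be a real Hilbert space, let $T\colon\HH\to\HH$, and let
$(z_n)_{n\in\NN}$ be a sequence in $\HH$.
\begin{enumerate}
\item
$T$ is nonexpansive if and only if $T=R_A$ for some maximally monotone $A$.
\item
If $T$ is nonexpansive and $z_n-Tz_n\to0$, then every weak sequential
cluster point of $(z_n)_{n\in\NN}$ lies in $\Fix T$.
\item
Let $Z\subset\HH$ be a nonempty set which contains every weak sequential
cluster point of $(z_n)_{n\in\NN}$. If $(\|z_n-z\|)_{n\in\NN}$ converges for
every $z\in Z$, then $(z_n)_{n\in\NN}$ converges weakly to a point of $Z$.
\end{enumerate}
\end{lemma}

The condition $\nu<2$ will be used through the next lemma.

\begin{lemma}
\label{l:op}
Suppose that $\nu<2$. Then the following hold:
\begin{enumerate}
\item
$(\forall i\in\{1,\ldots,m\})$ $|\rho_i|\leq\rho_0<1$.
\item
Let $\tau\in[0,1]$, and set $\Gamma=4\Lambda^{-1}-\Id$ and
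$\Gamma_\tau=((1-\tau)\Id+\tau\Gamma^2)^{1/2}$. Then
\begin{equation}
\big\|\Gamma_\tau^{-1/2}R_\bV\Gamma_\tau^{-1/2}\big\|
\leq1-(1-\nu/2)\tau.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bz=\bx+\bu$, where $\bx\in\bV$ and $\bu\in\bV^\bot$. Then
$R_\bV\bz=\bx-\bu$ and
\[
\scal{\bz}{\Lambda\bz}+\scal{R_\bV\bz}{\Lambda R_\bV\bz}
=2\scal{\bx}{\Lambda\bx}+2\scal{\bu}{\Lambda\bu}\leq2\nu\|\bz\|^2.
\]
Therefore
\begin{equation}
\label{e:order}
\lambda_0\Id\preccurlyeq R_\bV\Lambda R_\bV\preccurlyeq2\nu\Id-\Lambda.
\end{equation}

(i): By \eqref{e:order},
$0<\lambda_0\leq\lambda_i\leq2\nu-\lambda_0<4-\lambda_0$.

(ii): Set $\kappa=2/\nu>1$. Since $0<\lambda_i<2\nu$, we have
$4-2\nu+\lambda_i\geq\kappa\lambda_i$ and
$0<2\nu-\lambda_i\leq(4-\lambda_i)/\kappa$. Hence
\[
\frac{4}{2\nu-\lambda_i}-1\geq\kappa^2\frac{\lambda_i}{4-\lambda_i}.
\]
Inversion reverses the order of invertible positive operators, so
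\eqref{e:order} gives
\begin{equation}
\label{e:gamma}
R_\bV\Gamma R_\bV=4(R_\bV\Lambda R_\bV)^{-1}-\Id
\succcurlyeq4(2\nu\Id-\Lambda)^{-1}-\Id\succcurlyeq\kappa^2\Gamma^{-1}.
\end{equation}
Set $\beta=1-\tau+\tau\kappa$. For every $\gamma>0$, the Cauchy--Schwarz
inequality yields
\[
\sqrt{1-\tau+\tau\gamma^2}\geq1-\tau+\tau\gamma
\quad\text{and}\quad
(1-\tau+\tau\kappa^2/\gamma)(1-\tau+\tau\gamma)\geq\beta^2.
\]
Since $\Gamma$ acts on each $\HH_i$ as a positive scalar, these inequalities
and \eqref{e:gamma} imply that
\begin{align*}
R_\bV\Gamma_\tau R_\bV
&\succcurlyeq(1-\tau)\Id+\tau R_\bV\Gamma R_\bV
\succcurlyeq(1-\tau)\Id+\tau\kappa^2\Gamma^{-1}\\
&\succcurlyeq\beta^2\big((1-\tau)\Id+\tau\Gamma\big)^{-1}
\succcurlyeq\beta^2\Gamma_\tau^{-1}.
\end{align*}
Thus the self-adjoint operator $X=\Gamma_\tau^{1/2}R_\bV\Gamma_\tau^{1/2}$
satisfies $X^2\succcurlyeq\beta^2\Id$. By convexity of $t\mapsto1/t$, we
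conclude that $\|X^{-1}\|\leq1/\beta\leq1-\tau+\tau/\kappa=1-(1-\nu/2)\tau$.
\end{proof}

The following expansions supply the weights with which the nonexpansiveness
inequalities between different iterates will be added.

\begin{lemma}
\label{l:series}
Let $\alpha$ and $\beta$ be real numbers such that $|\beta|\leq\alpha<1$.
Then there exist summable sequences $(c_j)_{j\geq0}$ and $(c'_j)_{j\geq1}$
in $\left[0,+\infty\right[$ such that, for every $\omega\in\RR$,
\begin{align}
\label{e:plus}
\sqrt{(1-\alpha\cos\omega)(1-\beta\cos\omega)}
&=c_0+\sum_{j\geq1}c_j(1-\cos j\omega),\\
\label{e:minus}
(1-\cos\omega)\sqrt{\frac{1-\beta\cos\omega}{1-\alpha\cos\omega}}
&=\sum_{j\geq1}c'_j(1-\cos j\omega).
\end{align}
\end{lemma}
\begin{proof}
The functions $f(t)=\sqrt{1-\alpha t}\,\sqrt{1-\beta t}$ and
$h(t)=f(t)/(1-\alpha t)$ are analytic on a neighborhood of the closed unit
disc. Set $s=(\alpha+\beta)/2\geq0$ and $r=(\alpha-\beta)/2$, and recall
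that $\sqrt{1-y}=1-\sum_{l\geq1}\sigma_ly^l$ with $\sigma_l>0$. For $t$ near
$0$,
\[
f(t)=\sqrt{(1-st)^2-r^2t^2}
=1-st-\sum_{l\geq1}\sigma_l\frac{(rt)^{2l}}{(1-st)^{2l-1}}.
\]
Hence $f(t)=1-\sum_{l\geq1}f_lt^l$ with $f_l\geq0$. Next, the Taylor
coefficients $(h_l)_{l\geq0}$ of
\[
h(t)=\exp\bigg(\sum_{l\geq1}\frac{\alpha^l-\beta^l}{2l}\,t^l\bigg)
\]
are nonnegative. The identity $(1-\alpha t)h(t)=f(t)$ then shows that
$h_l=\alpha h_{l-1}-f_l\leq h_{l-1}$ for $l\geq1$. Thus, if $\varphi$ is
either $f$ or $t\mapsto(1-t)h(t)$, we can write
\[
(\forall t\in[-1,1])\quad
\varphi(t)=\varphi(1)+\sum_{l\geq1}\varphi_l(1-t^l),
\]
where $(\varphi_l)_{l\geq1}$ is nonnegative and summable. We have
$\varphi(1)>0$ in the first case and $\varphi(1)=0$ in the second. It
remains to put $t=\cos\omega$ and to note that
$1-\cos^l\omega=2^{-l}\sum_{k=0}^l\binom lk(1-\cos((l-2k)\omega))$.
\end{proof}

We need some terminology for sequences $a=(a_n)_{n\in\NN}$ in $\KK$. The
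norm of $\ell^p(\NN;\KK)$ is $\|\cdot\|_p$, and
\[
Sa=(0,a_0,a_1,\ldots),\qquad\Pi_na=(a_0,\ldots,a_n,0,0,\ldots).
\]
A map $F\colon\KK^\NN\to\KK^\NN$ is \emph{causal} if $\Pi_nF=\Pi_nF\Pi_n$
for every $n$. A \emph{filter} is a power series
$\Phi(\zeta)=\sum_{k\in\NN}\Phi_k\zeta^k$ whose coefficients are bounded
linear operators on $\KK$ and whose \emph{size} $\sum_{k}\|\Phi_k\|$ is
finite. It acts causally on $\KK^\NN$ by
$(\Phi a)_n=\sum_{k=0}^n\Phi_ka_{n-k}$, it commutes with $S$, and its norm
on each $\ell^p$ is at most its size. Composing filters amounts to
multiplying their series. If $a\in\ell^2$ and
$\widehat a(\omega)=\sum_ne^{\ii n\omega}a_n$, which takes values in the
complexification of $\KK$, Parseval's identity reads
\begin{equation}
\label{e:parseval}
\|\Phi a\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}
\|\Phi(e^{\ii\omega})\widehat a(\omega)\|^2d\omega.
\end{equation}
Now suppose that $\nu<2$, and set
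\begin{equation}
\psi_i(\zeta)=\frac{1-\rho_i\zeta}{1-\rho_i}\quad(0\leq i\leq m),\qquad
\Psi=\operatorname{diag}(\psi_1\Id,\ldots,\psi_m\Id),\qquad
W_\pm=\psi_0^{\pm1/2}\Psi^{1/2}.
\end{equation}
The powers are defined by the binomial series. By Lemma~\ref{l:op}(i), the
$k$th coefficient of $\psi_i^{\pm1/2}$ has absolute value at most
$\max\{2,2/\lambda_0\}\rho_0^k$. Hence $\Psi^{\pm1/2}$, $W_\pm$, and
$W_\pm^{-1}$ are filters whose sizes are bounded in terms of $\lambda_0$
alone. Moreover, with $\tau=\sin^2(\omega/2)$ and
$\alpha_i=2\rho_i/(1+\rho_i^2)$, we have $|\alpha_i|\leq\alpha_0<1$ and
\begin{equation}
\label{e:modulus}
|\psi_i(e^{\ii\omega})|^2
=\frac{1+\rho_i^2}{(1-\rho_i)^2}(1-\alpha_i\cos\omega)
=1-\tau+\tau\Big(\frac4{\lambda_i}-1\Big)^2.
\end{equation}

\begin{lemma}
\label{l:mult}
Suppose that $\nu<2$, let $\bz\in\KK$, and define causal maps $F_+$ and
$F_-$ by
\begin{equation}
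\label{e:F}
\begin{aligned}
(F_+a)_n&=R_\bA(\bz+a_n)-R_\bA\bz,\\
(F_-a)_n&=R_\bA\Big(\bz+\sum_{k\leq n}a_k\Big)
-R_\bA\Big(\bz+\sum_{k<n}a_k\Big).
\end{aligned}
\end{equation}
Let $(W,F)$ be either $(W_+,F_+)$ or $(W_-,F_-)$. Then
\begin{equation}
(\forall a\in\KK^\NN)(\forall n\in\NN)\quad
\|\Pi_nWFa\|_2\leq\|\Pi_nWa\|_2.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $a\in\ell^2$ and set $b=Fa$. Since $\|b_n\|\leq\|a_n\|$
for every $n$, we have $b\in\ell^2$. Extend $a$ and $b$ by zero to negative
indices, so that \eqref{e:F} holds for every $n\in\mathbb Z$. Fix
$i\in\{1,\ldots,m\}$, denote the $i$th components of $a$ and $b$ by $a^i$
and $b^i$, and set
$q=\|\widehat{a^i}\|^2-\|\widehat{b^i}\|^2\in L^1(-\pi,\pi)$. Let $j\geq1$.

If $F=F_+$, the nonexpansiveness of $R_{A_i}$ gives
$\|b^i_n\|\leq\|a^i_n\|$ and $\|b^i_n-b^i_{n-j}\|\leq\|a^i_n-a^i_{n-j}\|$.
We square, sum over $n\in\mathbb Z$, and apply Parseval's identity to get
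\[
\int_{-\pi}^\pi q(\omega)d\omega\geq0\quad\text{and}\quad
\int_{-\pi}^\pi(1-\cos j\omega)q(\omega)d\omega\geq0.
\]
By \eqref{e:plus} and \eqref{e:modulus}, it follows that
$\int_{-\pi}^\pi|\psi_0(e^{\ii\omega})|\,|\psi_i(e^{\ii\omega})|
q(\omega)d\omega\geq0$.

If $F=F_-$, telescoping and the nonexpansiveness of $R_{A_i}$ give
$\|\sum_{k=0}^{j-1}b^i_{n-k}\|\leq\|\sum_{k=0}^{j-1}a^i_{n-k}\|$. In the
same way, we get
\[
\int_{-\pi}^\pi\frac{1-\cos j\omega}{1-\cos\omega}\,q(\omega)d\omega\geq0.
\]
By \eqref{e:minus}, \eqref{e:modulus}, and monotone convergence applied to
each of the two terms of $q$, it follows that
$\int_{-\pi}^\pi|\psi_0(e^{\ii\omega})|^{-1}|\psi_i(e^{\ii\omega})|
q(\omega)d\omega\geq0$.

In both cases, summing over $i$ and using \eqref{e:parseval} yields
$\|WFa\|_2\leq\|Wa\|_2$. Now let $a\in\KK^\NN$ be arbitrary and set
$a'=W^{-1}\Pi_nWa\in\ell^2$. Since $W^{-1}$ is causal, $\Pi_na'=\Pi_na$.
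Since $WF$ is causal,
$\|\Pi_nWFa\|_2=\|\Pi_nWFa'\|_2\leq\|Wa'\|_2=\|\Pi_nWa\|_2$.
\end{proof}

The next estimate takes the place of Fej\'er monotonicity.

\begin{lemma}
\label{l:key}
Suppose that $\nu<2$ and let $F$ be one of the maps in \eqref{e:F}. Let
$\varepsilon\in\ell^1(\NN;\KK)$ and let $a\in\KK^\NN$ satisfy
\begin{equation}
\label{e:rec}
(\forall n\in\NN)\quad
a_{n+1}=\Big(\Id-\frac\Lambda2\Big)a_n
+\frac\Lambda2\big(R_\bV(Fa)_n+\varepsilon_n\big).
\end{equation}
Then $\|a\|_\infty+\|a-Sa\|_2\leq c(\|a_0\|+\|\varepsilon\|_1)$, where $c$
depends only on $\lambda_0$ and $\nu$.
\end{lemma}
\begin{proof}
The constants $c_1,c_2,c_3$ below depend only on $\lambda_0$ and $\nu$. Let
$W$ be the filter paired with $F$ in Lemma~\ref{l:mult}, and set
$\varepsilon'=(2\Lambda^{-1}a_0,\varepsilon_0,\varepsilon_1,\ldots)$. Then
\eqref{e:rec} reads $\Psi a=SR_\bV Fa+\varepsilon'$. We apply $W\Psi^{-1}$
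to this identity. Since $\psi_0$ is scalar, we obtain
\begin{equation}
\label{e:loop}
Wa=\Phi b+h,
\end{equation}
where
\[
b=WFa,\qquad h=W\Psi^{-1}\varepsilon',\qquad
\Phi(\zeta)=\zeta\,\Psi(\zeta)^{-1/2}R_\bV\Psi(\zeta)^{-1/2}.
\]
The size of $\Phi$ is at most $c_1$, and $\eta=\|h\|_1$ is at most
$c_2(\|a_0\|+\|\varepsilon\|_1)$.

Let $\omega\in\RR$ and $\tau=\sin^2(\omega/2)=|1-e^{\ii\omega}|^2/4$. By
\eqref{e:modulus}, $\Psi(e^{\ii\omega})^{-1/2}$ is the product of
$\Gamma_\tau^{-1/2}$ and a unitary operator which commutes with it. Set
$\delta=(2-\nu)/8$. Then Lemma~\ref{l:op}(ii) gives
$\|\Phi(e^{\ii\omega})\|^2\leq1-\delta|1-e^{\ii\omega}|^2$, and
\eqref{e:parseval} yields
\begin{equation}
\label{e:defect}
(\forall y\in\ell^2)\quad\|\Phi y\|_2^2\leq\|y\|_2^2-\delta\|y-Sy\|_2^2.
\end{equation}
Fix $n\in\NN$, and set $y=\Pi_nb$ and $\beta_n=\max_{k\leq n}\|b_k\|$. By
Lemma~\ref{l:mult}, \eqref{e:loop}, and the causality of $\Phi$,
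\[
\|y\|_2^2\leq\|\Pi_nWa\|_2^2=\|\Pi_n(\Phi y+h)\|_2^2
\leq\|\Phi y\|_2^2+2c_1\beta_n\eta+\eta^2.
\]
Together with \eqref{e:defect} and the convention $b_{-1}=0$, this gives
\begin{equation}
\label{e:close}
\delta\Big(\|b_n\|^2+\sum_{k=0}^n\|b_k-b_{k-1}\|^2\Big)
=\delta\|y-Sy\|_2^2\leq2c_1\beta_n\eta+\eta^2.
\end{equation}
The right-hand side is nondecreasing in $n$. Hence
$\delta\beta_n^2\leq2c_1\beta_n\eta+\eta^2$ for every $n$, which bounds
$\|b\|_\infty$ by a constant multiple of $\eta$. Going back to
\eqref{e:close}, we get $\|b\|_\infty+\|b-Sb\|_2\leq c_3\eta$. The claim
follows since $a=W^{-1}\Phi b+W^{-1}h$ and filters commute with $S$.
\end{proof}

We can now prove convergence. For $\Lambda=\lambda\Id$, the iteration below
is that of \cite[Theorem~2.4]{Algh14} with a constant parameter. When
$\be_n=\boldsymbol0$, we have $\br_n\in\bA\bp_n$, and the norm of the
\emph{residual} $\bd_n$ is the distance from $(\bp_n,\br_n)$ to
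$\bV\times\bV^\bot$.

\begin{theorem}
\label{t:main}
Suppose that $\nu<2$ and that \eqref{e:spin} has a solution $(\bx,\bu)$. Let
$(\be_n)_{n\in\NN}$ be a sequence in $\KK$ such that
$\sum_{n}\|\be_n\|<+\infty$, let $(\bx_0,\bu_0)\in\bV\times\bV^\bot$, and
iterate
\begin{equation}
\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
\bp_n=J_\bA(\bx_n+\bu_n)+\be_n\\
\br_n=\bx_n+\bu_n-\bp_n\\
\bd_n=P_\bV\br_n+P_{\bV^\bot}\bp_n\\
\bx_{n+1}=\bx_n-P_\bV\Lambda\bd_n\\
\bu_{n+1}=\bu_n-P_{\bV^\bot}\Lambda\bd_n.
\end{array}
\right.
\end{equation}
Set $\bz=\bx+\bu$ and $(\forall n\in\NN)$ $\bz_n=\bx_n+\bu_n$. Then the
following hold, with a constant $c$ which depends only on $\lambda_0$ and
$\nu$:
\begin{enumerate}
\item
$\sup_{n}\|\bz_n-\bz\|+\big(\sum_{n}\|\bd_n\|^2\big)^{1/2}
\leq c\big(\|\bz_0-\bz\|+\sum_{n}\|\be_n\|\big)$.
\item
$(\bx_n,\bu_n)_{n\in\NN}$ converges weakly to a solution to \eqref{e:spin}.
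\item
If all the errors are zero, then
$(\forall n\in\NN)$ $\|\bd_n\|\leq c\|\bz_0-\bz\|/\sqrt{n+1}$, and
$\sqrt n\,\|\bd_n\|\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\boldsymbol Z=\Fix(R_\bV R_\bA)$. For every $\bz'\in\KK$,
\begin{equation}
\label{e:fix}
\bz'\in\boldsymbol Z\;\Leftrightarrow\;R_\bA\bz'=R_\bV\bz'
\;\Leftrightarrow\;J_\bA\bz'=P_\bV\bz'
\;\Leftrightarrow\;P_{\bV^\bot}\bz'\in\bA(P_\bV\bz').
\end{equation}
In particular, $\bz\in\boldsymbol Z$. It follows from \eqref{e:alg} that
\begin{equation}
\label{e:d}
\bd_n=\tfrac12\big(\bz_n-R_\bV(\bp_n-\br_n)\big)
=\tfrac12(\bz_n-R_\bV R_\bA\bz_n)-R_\bV\be_n
\end{equation}
and
\begin{equation}
\label{e:z}
\bz_{n+1}=\bz_n-\Lambda\bd_n=\Big(\Id-\frac\Lambda2\Big)\bz_n
+\frac\Lambda2\big(R_\bV R_\bA\bz_n+2R_\bV\be_n\big).
\end{equation}

(i): By \eqref{e:z}, the sequence $a_n=\bz_n-\bz$ satisfies \eqref{e:rec}
with $F=F_+$ and $\varepsilon_n=2R_\bV\be_n$. Since
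$\bd_n=\Lambda^{-1}(a_n-a_{n+1})$, the claim follows from Lemma~\ref{l:key}.

(ii): By (i) and \eqref{e:d}, $\bz_n-R_\bV R_\bA\bz_n\to\boldsymbol0$. Hence,
by Lemma~\ref{l:facts}(ii), the weak sequential cluster points of
$(\bz_n)_{n\in\NN}$ lie in $\boldsymbol Z$. Now let $\bz'\in\boldsymbol Z$.
Since $R_\bV R_\bA$ is nonexpansive,
$\scal{\bz_n-\bz'}{\bz_n-R_\bV R_\bA\bz_n}\geq0$. In the equivalent
Hilbertian norm $|\cdot|=\scal{\cdot}{\Lambda^{-1}\cdot}^{1/2}$, we
therefore have
\begin{align*}
|\bz_{n+1}-\bz'|^2
&=|\bz_n-\bz'|^2-2\scal{\bz_n-\bz'}{\bd_n}+\scal{\bd_n}{\Lambda\bd_n}\\
&\leq|\bz_n-\bz'|^2+2\|\bz_n-\bz'\|\,\|\be_n\|+4\|\bd_n\|^2.
\end{align*}
The last two terms are summable by (i), so $(|\bz_n-\bz'|)_{n\in\NN}$
converges. Lemma~\ref{l:facts}(iii), applied in this norm, shows that
$\bz_n\weakly\overline\bz\in\boldsymbol Z$. Thus
$(\bx_n,\bu_n)\weakly(P_\bV\overline\bz,P_{\bV^\bot}\overline\bz)$, and this
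pair solves \eqref{e:spin} by \eqref{e:fix}.

(iii): Fix $k\in\NN$ and set
$a_n=\bz_{k+n+1}-\bz_{k+n}=-\Lambda\bd_{k+n}$. Define $F_-$ by \eqref{e:F}
with $\bz_k$ in place of $\bz$, so that
$(F_-a)_n=R_\bA\bz_{k+n+1}-R_\bA\bz_{k+n}$. Subtracting consecutive
instances of \eqref{e:z} gives \eqref{e:rec} with $F=F_-$ and
$\varepsilon=0$. Hence, by Lemma~\ref{l:key}, $\|\bd_n\|\leq c'\|\bd_k\|$
whenever $n\geq k$, where $c'$ depends only on $\lambda_0$ and $\nu$.
Consequently, for $0\leq l\leq n$,
\[
(n-l+1)\|\bd_n\|^2\leq(c')^2\sum_{k=l}^n\|\bd_k\|^2.
\]
In view of (i), the choices $l=0$ and $l=\lfloor n/2\rfloor$ give the two
claims.
\end{proof}

Two examples show that the hypothesis $\nu<2$ is sharp for every subspace
$\bV$.

\begin{theorem}
\label{t:sharp}
Suppose that $\nu\geq2$, and run \eqref{e:alg} without errors. Each of the
following occurs for a suitable starting point and a suitable
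$\bA\in\{\boldsymbol0,N_{\{\boldsymbol0\}}\}$, although
$(\boldsymbol0,\boldsymbol0)$ then solves \eqref{e:spin}:
\begin{enumerate}
\item
$\sum_{n}\|\bd_n\|^2=+\infty$.
\item
If $\nu>2$, $(\bx_n,\bu_n)_{n\in\NN}$ is unbounded.
\item
If the supremum in \eqref{e:nu} is attained, as it is when
$\dim\KK<+\infty$, $(\bx_n,\bu_n)_{n\in\NN}$ does not converge weakly.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\boldsymbol E\in\{\bV,\bV^\bot\}$ so that the positive self-adjoint
operator $C=P_{\boldsymbol E}\Lambda|_{\boldsymbol E}$ has norm $\nu$. In
case (iii), choose it to contain a maximizer. If $\boldsymbol E=\bV^\bot$,
take $\bA=\boldsymbol0$; then $\br_n=\boldsymbol0$ and $\bd_n=\bu_n$. If
$\boldsymbol E=\bV$, take $\bA=N_{\{\boldsymbol0\}}$; then
$\bp_n=\boldsymbol0$ and $\bd_n=\bx_n$. In both cases
$\bd_n=(\Id-C)^n\bd_0$, where $\bd_0\in\boldsymbol E$ is arbitrary. The
spectrum of $\Id-C$ lies in $[1-\nu,1]$ and contains $1-\nu\leq-1$. Hence
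$\|(\Id-C)^n\|=(\nu-1)^n$.

If $\nu>2$, the uniform boundedness principle provides $\bd_0$ such that
$(\bd_n)_{n\in\NN}$ is unbounded. This proves (ii), as well as (i) in this
case. If $\nu=2$, then $(\|\bd_n\|)_{n\in\NN}$ is nonincreasing. Were it
square summable for every $\bd_0$, the operators $\sqrt n(\Id-C)^n$ would be
pointwise bounded, which is impossible since their norms are $\sqrt n$. This
completes the proof of (i). Finally, a maximizer $\bd_0\in\boldsymbol E$
satisfies $C\bd_0=\nu\bd_0$. Hence $\bd_n=(1-\nu)^n\bd_0$, which proves
(iii).
\end{proof}

\begin{remark}
The two operators in Theorem~\ref{t:sharp} are products of normal cone
operators. Restricting attention to convex minimization, or even to convex
feasibility, therefore does not enlarge the region $\nu<2$.
\end{remark}

\begin{remark}
Since $P_\bV\bp_n-\bx_n=-P_\bV\bd_n$ and
$P_{\bV^\bot}\br_n-\bu_n=-P_{\bV^\bot}\bd_n$, Theorem~\ref{t:main} yields
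both conclusions of \cite[Theorem~2.4]{Algh14}. That theorem also allows its
single parameter to vary with $n$, a freedom which does not extend to our
region (see Remark~\ref{r:switch}). For $\Lambda=\lambda\Id$, the rate in
Theorem~\ref{t:main}(iii) is known \cite{Davi16}.
\end{remark}

\section{Primal-dual composite method with several relaxation parameters}
\label{sec:3}

We use the reformulation of Problem~\ref{prob:1} introduced in
\cite{Algh14}, namely
\begin{equation}
\label{e:graph}
\KK=\HH\oplus\GG,\qquad\bA\colon(x,y)\mapsto Ax\times By,\qquad
\bV=\{(x,Lx)\mid x\in\HH\}.
\end{equation}
Then $\bV^\bot=\{(-L^*v,v)\mid v\in\GG\}$ and, by \cite[Lemma~3.1]{Algh14},
\begin{equation}
\label{e:proj}
P_\bV(x,y)=\big(Q(x+L^*y),LQ(x+L^*y)\big),\quad\text{where}\quad
Q=(\Id+L^*L)^{-1}.
\end{equation}
The criterion depends on $L$ only through the two numbers
\begin{equation}
\chi=\min\Big\{\inf_{\|x\|=1}\|Lx\|^2,\|L\|^{-2}\Big\}
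\quad\text{and}\quad
\chi'=\min\Big\{\inf_{\|v\|=1}\|L^*v\|^2,\|L\|^{-2}\Big\},
\end{equation}
which lie in $[0,1]$.

\begin{lemma}
\label{l:nu}
In the setting of \eqref{e:graph}, let
$(\lambda_1,\lambda_2)=(\lambda,\mu)\in\left]0,+\infty\right[^2$. Then
\begin{equation}
\label{e:nuL}
\nu=\max\bigg\{\frac{\lambda+\chi\mu}{1+\chi},
\frac{\mu+\chi'\lambda}{1+\chi'}\bigg\}.
\end{equation}
\end{lemma}
\begin{proof}
For unit vectors $x\in\HH$ and $v\in\GG$, the Rayleigh quotients of
$\Lambda$ at $(x,Lx)$ and at $(-L^*v,v)$ are
\[
\frac{\lambda+\mu\|Lx\|^2}{1+\|Lx\|^2}\quad\text{and}\quad
\frac{\mu+\lambda\|L^*v\|^2}{1+\|L^*v\|^2}.
\]
Suppose that $\lambda\geq\mu$. The function
$\varphi\colon t\mapsto(\lambda+\mu t)/(1+t)$ is then nonincreasing, and the
suprema of the two quotients are $\varphi(\inf_{\|x\|=1}\|Lx\|^2)$ and
$\varphi(\|L\|^{-2})$. Hence $\nu=\varphi(\chi)$. Since $\chi$ and $\chi'$
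are at most $1$, we also have
$\varphi(\chi)\geq(\lambda+\mu)/2\geq(\mu+\chi'\lambda)/(1+\chi')$. The case
$\mu\geq\lambda$ is symmetric.
\end{proof}

For $\lambda=\mu$, the algorithm in the next theorem generates the same
sequences $(x_n)_{n\in\NN}$ and $(v_n)_{n\in\NN}$ as that of
\cite[Theorem~3.2]{Algh14} with a constant parameter. Like the latter, it
uses each resolvent once and $Q$ twice per iteration.

\begin{theorem}
\label{t:pd}
In Problem~\ref{prob:1}, let $\lambda>0$ and $\mu>0$. Let $(a_n)_{n\in\NN}$
and $(b_n)_{n\in\NN}$ be absolutely summable sequences in $\HH$ and $\GG$,
let $(x_0,v_0)\in\HH\times\GG$, and iterate
\begin{equation}
\label{e:pd}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
p_n=J_A(x_n-L^*v_n)+a_n\\
q_n=J_B(Lx_n+v_n)+b_n\\
w_n=2Q(p_n+L^*q_n)-x_n\\
r_n=\lambda(w_n-p_n)\\
s_n=\mu(Lw_n-q_n)\\
t_n=Q(r_n+L^*s_n)\\
x_{n+1}=x_n+t_n\\
v_{n+1}=v_n+s_n-Lt_n.
\end{array}
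\right.
\end{equation}
Consider the condition
\begin{equation}
\label{e:cond}
\lambda<2+\chi(2-\mu)\quad\text{and}\quad\mu<2+\chi'(2-\lambda).
\end{equation}
\begin{enumerate}
\item
Suppose that \eqref{e:cond} holds and that \eqref{e:primal} has a solution.
Then $\sum_{n}(\|r_n\|^2+\|s_n\|^2)<+\infty$, $x_n\weakly\overline x$, and
$v_n\weakly\overline v$, where $-L^*\overline v\in A\overline x$ and
$\overline v\in BL\overline x$. In particular, $\overline x$ solves
\eqref{e:primal} and $\overline v$ solves \eqref{e:dual}. In the absence of
errors, $\|r_n\|+\|s_n\|=o(1/\sqrt n)$.
\item
Suppose that \eqref{e:cond} fails. Then, for $(A,B)=(0,0)$ or
$(A,B)=(N_{\{0\}},N_{\{0\}})$ and some starting point, the error-free
iteration satisfies $\sum_{n}(\|r_n\|^2+\|s_n\|^2)=+\infty$. If $\HH$ and
$\GG$ are finite-dimensional, these choices can be made so that
$(x_n,v_n)_{n\in\NN}$ diverges.
\end{enumerate}
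\end{theorem}
\begin{proof}
In the setting of Lemma~\ref{l:nu}, put $\bx_n=(x_n,Lx_n)$,
$\bu_n=(-L^*v_n,v_n)$, $\bp_n=(p_n,q_n)$, and $\be_n=(a_n,b_n)$. By
\eqref{e:proj}, the residual in \eqref{e:alg} is
\[
\bd_n=\bp_n-(2P_\bV\bp_n-\bx_n)=(p_n-w_n,q_n-Lw_n).
\]
Hence $-\Lambda\bd_n=(r_n,s_n)$, and the projections of this vector onto
$\bV$ and $\bV^\bot$ are $(t_n,Lt_n)$ and $(r_n-t_n,s_n-Lt_n)$. Thus
\eqref{e:pd} is an instance of \eqref{e:alg}. By Lemma~\ref{l:nu},
\eqref{e:cond} means that $\nu<2$. Finally, the solutions to \eqref{e:spin}
are the pairs $((x,Lx),(-L^*v,v))$ such that $-L^*v\in Ax$ and $v\in BLx$,
and there is one if and only if \eqref{e:primal} is solvable. The assertions
now follow from Theorems~\ref{t:main} and~\ref{t:sharp}.
\end{proof}

\begin{remark}
The admissible pairs $(\lambda,\mu)$ form the interior of the convex hull of
$(0,0)$, $(2+2\chi,0)$, $(2,2)$, and $(0,2+2\chi')$. Thus $\lambda$ can
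exceed $2$ exactly when $L$ is injective with closed range, and $\mu$ can
exceed $2$ exactly when $L$ is surjective. If $L$ is unitary,
\eqref{e:cond} becomes $\lambda+\mu<4$.
\end{remark}

We turn to inclusions with several composite terms. The translations in
\cite[Problem~3.4]{Algh14} can be absorbed into the operators, so we omit
them.

\begin{problem}
\label{prob:2}
Let $A$ be maximally monotone on a nonzero real Hilbert space $\HH$. For
$1\leq i\leq k$, let $B_i$ be maximally monotone on a nonzero real Hilbert
space $\GG_i$, and let $L_i\colon\HH\to\GG_i$ be nonzero, linear, and
bounded. The task is to
\begin{equation}
\text{find}\;\;x\in\HH\;\;\text{such that}\;\;
0\in Ax+\sum_{i=1}^kL_i^*B_iL_ix
\end{equation}
and to solve the dual inclusion \eqref{e:dual}, where
$\GG=\bigoplus_{i=1}^k\GG_i$, $B=B_1\times\cdots\times B_k$, and
$L\colon x\mapsto(L_ix)_{1\leq i\leq k}$.
\end{problem}

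\begin{corollary}
In Problem~\ref{prob:2}, let $\lambda,\mu_1,\ldots,\mu_k$ be strictly
positive, and run \eqref{e:pd} with
$s_n=(\mu_i(L_iw_n-q_{i,n}))_{1\leq i\leq k}$, where
$q_n=(q_{i,n})_{1\leq i\leq k}$. Then both assertions of Theorem~\ref{t:pd}
hold with \eqref{e:cond} replaced by the following condition: there exists
$\varepsilon>0$ such that, for every $x\in\HH$ and every $v\in\GG$,
\begin{equation}
\label{e:multi}
\begin{aligned}
&(2-\lambda)\|x\|^2+\sum_{i=1}^k(2-\mu_i)\|L_ix\|^2\geq\varepsilon\|x\|^2,\\
&(2-\lambda)\Big\|\sum_{i=1}^kL_i^*v_i\Big\|^2
+\sum_{i=1}^k(2-\mu_i)\|v_i\|^2\geq\varepsilon\|v\|^2.
\end{aligned}
\end{equation}
\end{corollary}
\begin{proof}
Argue as in the proof of Theorem~\ref{t:pd}, with the $m=k+1$ blocks
$\HH,\GG_1,\ldots,\GG_k$. The left-hand sides in \eqref{e:multi} are the
values of the quadratic form of $2\Id-\Lambda$ at $(x,Lx)$ and at
$(-L^*v,v)$. Since $L$ is bounded, \eqref{e:multi} is equivalent to $\nu<2$.
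\end{proof}

\begin{remark}
Suppose that $L_i=\Id$ and $\mu_i<2$ for every $i$. By the Cauchy--Schwarz
inequality and its equality case, \eqref{e:multi} then reduces to
$\lambda<2+(\sum_{i=1}^k(2-\mu_i)^{-1})^{-1}$.
\end{remark}

\section{Lower bounds and counterexamples}
\label{sec:4}

In this section $\GG=\HH$, $L=\Id$, and there are no errors. We call a pair
$(\lambda,\mu)\in\left]0,+\infty\right[^2$ \emph{admissible} if
$\lambda+\mu<4$. Since $R_\bV$ exchanges the two components, \eqref{e:z}
shows that the vectors $\bz_n=(x_n-v_n,x_n+v_n)$ produced by \eqref{e:pd}
satisfy $\bz_{n+1}=\bT\bz_n$, where
\begin{equation}
\label{e:T}
\bT(\xi,\eta)=\Big(\Big(1-\frac\lambda2\Big)\xi+\frac\lambda2R_B\eta,\;
\Big(1-\frac\mu2\Big)\eta+\frac\mu2R_A\xi\Big).
\end{equation}
We first determine how much the larger region gains on a standard test
problem.

\begin{theorem}
\label{t:lines}
Let $\HH=\RR^2$, and let $A$ and $B$ be the normal cone operators of two
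lines through $0$ which form an angle $\theta\in\left]0,\pi/2\right[$. Let
$\varrho(\lambda,\mu)$ be the spectral radius of the linear operator $\bT$.
Then the following hold:
\begin{enumerate}
\item
There exists $\bz_0\neq\boldsymbol0$ such that, if the two parameters are
equal at each iteration, with a common value which may depend on $n$, then
$(\forall n\in\NN)$ $\|\bz_n\|\geq\cos^n(\theta/2)\|\bz_0\|$.
\item
Every admissible pair satisfies $\varrho(\lambda,\mu)>\sqrt{\cos\theta}$.
Along a sequence of admissible pairs,
$\varrho(\lambda,\mu)\to\sqrt{\cos\theta}$ if and only if
$\max\{\lambda,\mu\}\to2+\sqrt2$ and $\min\{\lambda,\mu\}\to2-\sqrt2$.
\item
Let $(\lambda,\mu)$ be admissible, let $n\in\NN$, and suppose that
$\sin^2\theta=1/(n+2)$. Then there exists a unit vector $\bz_0$ such that
$\|\bd_n\|\geq\min\{\lambda,\mu\}/(6\sqrt{n+2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The operators $R_A$ and $R_B$ are the reflections in the two lines, so
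$R_BR_A$ is a rotation through an angle $\pm2\theta$. By \eqref{e:T}, the
eigenvalues of $\bT$ are the solutions $\zeta$ to
\[
\Big(\zeta-1+\frac\lambda2\Big)\Big(\zeta-1+\frac\mu2\Big)
=\frac{\lambda\mu}4e^{\pm2\ii\theta}.
\]
Set $\sigma=(\lambda+\mu)/4$ and
$\kappa=4\lambda\mu/(\lambda+\mu)^2\in\left]0,1\right]$. Let $y$ be the
principal square root of $\cos\theta+\ii(2\kappa-1)\sin\theta$ and set
$w=e^{\ii\theta/2}y$. Then $w^2=1-\kappa+\kappa e^{2\ii\theta}$, and the
eigenvalues are $\zeta_\pm=1-\sigma\pm\sigma w$ and their conjugates.

(i): The choice $\lambda=\mu=2$ shows that the orthogonal operator
$R_\bV R_\bA$ has the eigenvalue $e^{\ii\theta}$. It therefore acts on some
plane as a rotation through $\theta$. Take $\bz_0\neq\boldsymbol0$ in this
plane. A step with common parameter $2t$ leaves the plane invariant and
multiplies norms by
$|1-t+te^{\ii\theta}|=|\cos(\theta/2)+\ii(2t-1)\sin(\theta/2)|
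\geq\cos(\theta/2)$.

(ii): Since $|\arg y|\leq\theta/2$, we have $\operatorname{Re}w>0$. As
$0<\sigma<1$, it follows that
\begin{equation}
\label{e:rho}
\varrho(\lambda,\mu)=|\zeta_+|
\geq\operatorname{Re}\big(e^{-\ii\theta/2}\zeta_+\big)
=(1-\sigma)\cos(\theta/2)
+\sigma\sqrt{\cos\theta+(\operatorname{Im}y)^2}.
\end{equation}
Since $\cos^2(\theta/2)=(1+\cos\theta)/2>\cos\theta$, this gives the strict
lower bound. If $\varrho(\lambda,\mu)\to\sqrt{\cos\theta}$, then
\eqref{e:rho} forces $\sigma\to1$ and $\operatorname{Im}y\to0$, hence
$\kappa\to1/2$. Conversely, if $(\sigma,\kappa)\to(1,1/2)$, then
$|\zeta_+|\to\sqrt{\cos\theta}$. Finally, $(\sigma,\kappa)\to(1,1/2)$ means
that $\lambda+\mu\to4$ and $\lambda\mu\to2$.

(iii): We have
$|1-\zeta_+|\,|1-\zeta_-|=\sigma^2|1-w^2|=(\lambda\mu/2)\sin\theta$ and
$|1-\zeta_-|=\sigma|1+w|\leq2$. Moreover,
$(\cos\theta)^{n/2}=(1+1/(n+1))^{-n/4}\geq e^{-1/4}>2/3$. Hence, by (ii),
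\[
\|(\Id-\bT)\bT^n\|\geq|1-\zeta_+|\,|\zeta_+|^n
\geq\frac{\lambda\mu}4\sin\theta\,(\cos\theta)^{n/2}
\geq\frac{\lambda\mu}{6\sqrt{n+2}}.
\]
The claim follows since $\Lambda\bd_n=(\Id-\bT)\bT^n\bz_0$ and
$\|\Lambda\|=\max\{\lambda,\mu\}$.
\end{proof}

\begin{remark}
We have $\sqrt{\cos\theta}<\cos^2(\theta/2)$. On this problem, admissible
pairs near $(2+\sqrt2,2-\sqrt2)$ are therefore asymptotically more than
twice as fast, in the worst case over starting points, as any relaxation
sequence allowed in \cite{Algh14}. For comparison, the Douglas--Rachford
algorithm, whose two resolvents are evaluated one after the other, has the
factor $\cos\theta$ \cite{Baus14}. Assertion (iii) shows that the order
$1/\sqrt{n+1}$ of the uniform bound in Theorem~\ref{t:main}(iii) cannot be
improved for any admissible pair.
\end{remark}

It is observed in \cite[Section~5]{Algh14} that all the algorithms of that
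paper are proximal point algorithms. With a constant parameter, they
therefore iterate a nonexpansive map. The next result shows that this
structure is lost as soon as $\lambda>2$. It is in line with the known fact
that stability multipliers do not preserve incremental properties
\cite{Kulk02}.

\begin{theorem}
\label{t:lip}
Let $\HH=\RR$ and let $(\lambda,\mu)$ be admissible, with $\lambda>2$. Then
there exist $\kappa>1$ and maximally monotone operators $A$ and $B$, with
$0\in A0$ and $0\in B0$, such that the Lipschitz constant of $\bT^n$ is at
least $\kappa^n$ for every $n\in\NN$. Thus every orbit of $\bT$ converges,
but $\bT$ is not nonexpansive for any metric on $\RR^2$ which is
bi-Lipschitz equivalent to the Euclidean one.
\end{theorem}
\begin{proof}
Set $\rho_1=1-\lambda/2\in\left]-1,0\right[$ and
$\rho_2=1-\mu/2\in\left]0,1\right[$. Let $\varphi\colon\RR\to\RR$ be a
nonexpansive function which vanishes outside $\left]-1,1\right[$ and is the
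identity on $[-1/2,1/2]$. For $i\in\{1,2\}$, choose radii
$\varepsilon_{i,n}>0$ such that the intervals
$[\rho_i^n-\varepsilon_{i,n},\rho_i^n+\varepsilon_{i,n}]$, $n\in\NN$, are
pairwise disjoint and do not contain $0$. Then
\[
\varphi_i\colon t\mapsto\sum_{n\in\NN}(-1)^{n+i-1}\varepsilon_{i,n}\,
\varphi\Big(\frac{t-\rho_i^n}{\varepsilon_{i,n}}\Big)
\]
is nonexpansive, and it vanishes at $0$ and at every $\rho_i^n$.
Lemma~\ref{l:facts}(i) provides maximally monotone operators $A$ and $B$
with $R_A=\varphi_1$ and $R_B=\varphi_2$. They satisfy $0\in A0$ and
$0\in B0$, so every orbit converges by Theorem~\ref{t:pd}.

By \eqref{e:T}, $\bT^n(1,1)=(\rho_1^n,\rho_2^n)$. Near this point $\bT$ is
affine, with matrix $E^{n+1}KE^n$, where
\[
E=\begin{pmatrix}-1&0\\0&1\end{pmatrix}\quad\text{and}\quad
K=\begin{pmatrix}\lambda/2-1&\lambda/2\\\mu/2&1-\mu/2\end{pmatrix}.
\]
Hence the derivative of $\bT^n$ at $(1,1)$ is $E^nK^n$. Since
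$\det(\Id-K)=\mu(2-\lambda)/2<0$, $K$ has a real eigenvalue $\kappa>1$, and
$\|E^nK^n\|\geq\kappa^n$. If $\bT$ were nonexpansive for a bi-Lipschitz
equivalent metric, the Lipschitz constants of its powers would be bounded.
\end{proof}

\begin{remark}
\label{r:switch}
One cannot switch freely between admissible pairs. Take $\HH=\RR$, $A=0$,
and $B=N_{\{0\}}$. The operators \eqref{e:T} associated with the admissible
pairs $(3,1/2)$ and $(1/2,3)$ are
\[
\bT_1=\begin{pmatrix}-1/2&-3/2\\1/4&3/4\end{pmatrix}\quad\text{and}\quad
\bT_2=\begin{pmatrix}3/4&-1/4\\3/2&-1/2\end{pmatrix}.
\]
Since $\bT_2\bT_1(1,2)=-(49/16)(1,2)$, alternating between these pairs
produces an unbounded sequence.
\end{remark}

\section{Concluding remarks}
\label{sec:5}

With one constant relaxation parameter per operator, the method of partial
inverses converges weakly with square-summable residuals on all solvable
problems exactly when it does so for $\bA=\boldsymbol0$ and
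$\bA=N_{\{\boldsymbol0\}}$. By Theorem~\ref{t:lip}, the resulting region is
in general larger than what the proximal point algorithm can account for.
One case is not settled here. If $\KK$ is infinite-dimensional and $\nu=2$
is not attained in \eqref{e:nu}, square summability fails, but we have not
determined when weak convergence alone survives. It would also be useful to
know which variations of the parameters in time preserve convergence.

\end{document}
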